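# THE TRANSPORTATION PROBLEM IS CHARACTERIZED BY THE CONVERGENCE OF ITS DUAL

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** A moment problem on a compact metric space $K$ asks for the least value of $\int c\,d\nu$ over the non-negative measures $\nu$ which give prescribed integrals to the members of a linear space $E$ of continuous functions. We suppose that $E$ contains the constants. The dual programme asks for the best minorant of $c$ in $E$. The two values always agree, but the dual need not be convergent, that is, it need not attain its value.

The transportation problem of Kantorovitch **(7)** is a striking exception. Its dual has a continuous solution for every continuous cost and all marginals. Kretschmer records this in the last example of **(9)**. The interior point condition which he invokes gives an optimal plan and the equality of values. The corresponding condition for a dual solution fails, since the constraint cone is $\{0\}$, and the dual converges for a reason special to the problem. It is natural to ask which other moment problems are equally well behaved.

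Earlier work consists of sufficient conditions and counterexamples. Duality for several marginals is developed in **(8)**, and closedness criteria for finitely many moments in **(3)**. Zaev **(12)** proved the equality of values for transportation with arbitrary additional linear constraints. For finitely many such constraints, attainment under a non-degeneracy condition is proved in **(13)**. Attainment can fail under a martingale constraint **(1; 2)**. When the three two-dimensional marginals of a measure on a cube are prescribed, the dual solution can be discontinuous **(5)**. I have not found the classification question raised in the literature.

This paper answers it in three settings. Call $E$ *attaining* if the dual has a solution in $E$ for every continuous cost and every consistent right-hand side.

(i) Let $K$ be a finite product of connected compact metric spaces, and let $E$ contain the continuous functions of each single coordinate. Then $E$ is attaining if and only if the constraints prescribe exactly the joint marginals on the blocks of a partition of the coordinates. With two marginals, therefore, *every* system of additional moments which is not redundant, and does not determine the plan, destroys attainment for some data.

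(ii) On a compact connected metrizable abelian group, the translation invariant attaining spaces are precisely those of transportation problems between finitely many independent quotient groups.

(iii) On a sphere of dimension at least two, the orthogonally invariant attaining spaces are the constants, the even functions, and all continuous functions.

Section 2 contains definitions and lemmas. In § 3 we show that in any attaining space the zero set of a non-negative function has arbitrarily small neighbourhoods which are again such zero sets. This is the step which lets us use connectedness. Section 4 proves (i), and § 5 proves (iii) and (ii). Section 6 gives examples and indicates the limits of the results.

**2. Preliminary lemmas.** Throughout, $K$ is a non-empty compact metric space, $C(K)$ is the space of real continuous functions with the supremum norm, and $E$ is a linear subspace containing the constants. A *measure* is a finite non-negative Borel measure. We write $\nu\sim\mu$ if $\int e\,d\nu=\int e\,d\mu$ for all $e\in E$. A *relation* is a signed measure which annihilates $E$. A *continuum* is a non-empty connected compact metric space.

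Pair the signed measures with $C(K)$, and pair the norm dual of $E$ with $E$. Let $A$ be restriction to $E$ and $P$ the cone of measures. In the notation of **(9)**, we are concerned with the programme $(A,P,\{0\},c,A\mu)$. By (**9**, Corollary 3.1), or directly by the Hahn–Banach theorem,

$$\min\Big\{\int c\,d\nu:\ \nu\sim\mu\Big\}=\sup\Big\{\int e\,d\mu:\ e\in E,\ e\leqslant c\Big\}.\tag{1}$$

The space $E$ is *attaining* if the supremum is attained for every $c\in C(K)$ and every measure $\mu$. The first lemma is classical.

LEMMA 1. *If $K=F_1\times\dots\times F_r$, then $C(F_1)+\dots+C(F_r)$ is attaining.*

*Proof.* Given $f_1+\dots+f_r\leqslant c$, replace each $f_k$ in turn by the minimum of $c-\sum_{l\ne k}f_l$ over the other variables. The inequality is preserved, no function decreases, and the new functions have the modulus of continuity of $c$. By adding constants with sum zero, we may suppose that each of $f_1,\dots,f_{r-1}$ vanishes somewhere. All $r$ functions are then bounded by $(2r-1)\|c\|$. Apply the Arzelà–Ascoli theorem to a maximizing sequence.

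A measure $\mu$ is *$c$-optimal* if $\nu=\mu$ gives the minimum in (1). A closed set $T$ is *$c$-tight* if some $e\in E$ satisfies $e\leqslant c$ on $K$ and $e=c$ on $T$. It is *free* if it is $c$-tight for every $c$. Thus $K$ is $c$-tight exactly when $c\in E$, and $K$ is free exactly when $E=C(K)$.

A *face* is the zero set of a non-negative member of $E$. If $\mu$ is carried by a face and $\nu\sim\mu$, then $\nu$ is carried by the same face.

*In Lemmas 2–5, $E$ is assumed to be attaining.*

LEMMA 2. (a) *The support of a $c$-optimal measure is $c$-tight.*

(b) *$E$ is closed.*

(c) *If $T_1\subset T_2\subset\cdots$ are $c$-tight, so is the closure of their union.*

*Proof.* (a) If $e$ attains the supremum in (1), then $c-e\geqslant0$ has integral zero.

(b) If $c$ is in the closure of $E$, every measure is $c$-optimal. Apply (a) to a measure with support $K$.

(c) We may suppose $T_1$ non-empty. Choose $e_m\in E$ with $e_m\leqslant c$ and equality on $T_m$. Choose points $d_i\in T_i$, with repetitions if necessary, which are dense in the union. Put

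$$\mu=\sum_i a_i\delta_{d_i},\qquad a_i=2^{-i}\big(1+\max_{m\leqslant i}\|c-e_m\|\big)^{-1}.$$

Then $\int(c-e_m)\,d\mu\leqslant 2^{-m}$. If $\nu\sim\mu$, it follows that

$$\int c\,d\nu\geqslant\int e_m\,d\nu=\int e_m\,d\mu\geqslant\int c\,d\mu-2^{-m}.$$

Hence $\mu$ is $c$-optimal, and (a) applies.

Part (c) will allow optimality to be tested on finite sets, in the manner of cyclical monotonicity and its constrained form in **(12)**.

Call $C>0$ a *bound* for a face $\Phi$ if every non-negative $f\in C(K)$ which vanishes on $\Phi$ has a majorant $e\in E$ which vanishes on $\Phi$ and satisfies $\|e\|\leqslant C\|f\|$.

LEMMA 3. (a) *Every face has a bound.*

(b) *An intersection of faces is a face.*

(c) *The closure of the union of an increasing sequence of faces is a face.*

*Proof.* We may suppose the faces non-empty.

(a) If $f\geqslant0$ vanishes on $\Phi$, a measure with support $\Phi$ is $(-f)$-optimal. By Lemma 2(a), $f$ has a majorant in $E$ which vanishes on $\Phi$. Suppose there is no bound. Then there are such functions $f_m$, of norm one, whose majorants of this kind all have norm greater than $m2^m$. If $e$ is such a majorant of $\sum2^{-m}f_m$, then $2^me$ is one of $f_m$. Thus $\|e\|>m$ for all $m$, which is absurd.

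(b) Since $K$ has a countable base, the intersection is that of countably many of the faces. Sum their defining functions with small positive coefficients and use Lemma 2(b).

(c) Let $\Phi$ be the closure of the union, and let $c=-\operatorname{dist}(\cdot,\Phi)$. By (a), each face of the sequence is $c$-tight. Hence so is $\Phi$. The corresponding function $-e$ is non-negative and has zero set $\Phi$.

LEMMA 4. (a) *A closed subset of a free set is free, and a free set is a face.*

(b) *The closure of the union of an increasing sequence of free sets is free.*

(c) *If $\nu\sim\mu$ implies $\nu=\mu$, then the support of $\mu$ is free. In particular, a face which carries no non-zero relation is free.*

*Proof.* The first assertion of (a) is immediate. For the second, take $c$ to be minus the distance from the set. Part (b) follows from Lemma 2(c). In (c), $\mu$ is $c$-optimal for every $c$, and Lemma 2(a) applies.

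LEMMA 5. *Let $\Phi$ be a face and $U$ an open set containing it. There are a face $\Phi'$, an open set $U'$ and a number $C$ such that $\Phi\subset\Phi'\subset U'\subset U$, and $C$ is a bound for every face $\Psi$ with $\Phi'\subset\Psi\subset U'$.*

*Proof.* Suppose not, and put $\Phi_0=\Phi$, $U_0=U$. Given $\Phi_{m-1}\subset U_{m-1}$, choose a face $\Phi_m$ between them for which $m+1$ is not a bound. There is then a continuous $f$, with $0\leqslant f\leqslant1$ and vanishing on $\Phi_m$, which has no majorant in $E$ of norm at most $m+1$ vanishing on $\Phi_m$.

By Lemma 3(a), for small $\epsilon>0$ the function $\min(f,\epsilon)$ has such a majorant of norm at most one. Therefore $f_m=(f-\epsilon)^+$ has no such majorant of norm at most $m$. Put $U_m=U_{m-1}\cap\{f<\epsilon\}$ and continue.

The closure $\Phi_\infty$ of $\bigcup\Phi_m$ is a face by Lemma 3(c). It lies in the closure of each $U_m$, so every $f_m$ vanishes on it. Since $\Phi_\infty\supset\Phi_m$, no integer $m$ is a bound for $\Phi_\infty$. This contradicts Lemma 3(a).

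We need two standard facts about a continuum $F$.

- Every component of a non-empty proper closed subset of $F$ meets the boundary of that subset (**10**, chapter V).
- For each $z\in F$ there is an increasing family of subcontinua $A_t$ $(0\leqslant t\leqslant1)$, continuous in the Hausdorff metric, with $A_0=\{z\}$ and $A_1=F$ (**6**, § 14).

Define *graded* finite subsets of $F$ inductively. A single point is graded. If $I$ is graded and lies in a subcontinuum which omits $x$, then $I\cup\{x\}$ is graded.

LEMMA 6. *A continuum with more than one point contains an increasing sequence of graded sets whose union is dense.*

*Proof.* With $A_t$ as above, let $t(x)$ be the least $t$ for which $x\in A_t$. A non-empty finite set on which $t(\cdot)$ is injective is graded, as one sees by listing its points in increasing order of $t(\cdot)$.

If an open set meets $A_t$ and $t>0$, it meets $A_s$ for some $s<t$. Hence $t(\cdot)$ has no least value on a non-empty open set which omits $z$. As $z$ is not isolated, $t(\cdot)$ takes infinitely many values on every non-empty open set. We can therefore choose a dense sequence on which it is injective, and take the initial segments.

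**3. Neighbourhoods of faces.** We shall use Ekeland's principle **(4)** in the following form. If $\varphi$ is continuous and bounded below on a complete metric space, $u$ is a point of that space, and $\theta>0$, then there is a point $v$ with

$$\varphi(v)+\theta\,d(u,v)\leqslant\varphi(u),\qquad \varphi(w)+\theta\,d(w,v)\geqslant\varphi(v)\quad\text{for all }w.\tag{2}$$

THEOREM 1. *Let $E$ be attaining. If an open set $U$ contains a face $\Phi$, then $U$ contains a face which has $\Phi$ in its interior.*

*Proof.* We may suppose $\Phi$ non-empty. Take $\Phi'$, $U'$ and $C$ from Lemma 5, and put $\theta=1/(2C)$. Choose $u\in E$ with $u\geqslant0$, with zero set $\Phi'$, and with $u\geqslant1$ outside $U'$. The closed set $N=\{u\leqslant\theta/2\}$ has $\Phi'$ in its interior.

Apply (2) to the complete metric space and the function

$$\mathcal X=\{e\in E:\ e\geqslant0,\ e=0\text{ on }\Phi'\},\qquad \varphi(e)=\max_N e.$$

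The first inequality gives $\|v-u\|\leqslant\frac12$. Hence the zero set $\Psi$ of $v$ is a face with $\Phi'\subset\Psi\subset U'$, and $C$ is a bound for $\Psi$. It is enough to prove that $v=0$ on $N$.

Suppose that $a=\varphi(v)>0$. Choose $g\in E$, vanishing on $\Psi$, with $g\geqslant\min(v/a,1)$ and $\|g\|\leqslant C$. For $0<s<a$, the function $r_s=(sg-v)^+$ vanishes on $\Psi$. It is positive only where $v<Cs$. Since $g$ vanishes wherever $v$ does, compactness gives

$$\|r_s\|\leqslant s\max\{g(x):v(x)\leqslant Cs\}=o(s)\qquad(s\to0).$$

Choose $b_s\in E$, vanishing on $\Psi$, with $b_s\geqslant r_s$ and $\|b_s\|\leqslant C\|r_s\|$. Then $w_s=v-sg+b_s$ belongs to $\mathcal X$. On $N$ we have $v-sg\leqslant(1-s/a)v\leqslant a-s$. Consequently

$$\varphi(w_s)+\theta\|w_s-v\|\leqslant a-s+\theta Cs+o(s)=a-\tfrac12s+o(s).$$

For small $s$ this contradicts the second inequality in (2).

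COROLLARY 1.1. *An attaining space which has a non-constant member contains a non-zero function vanishing on a non-empty open set. In particular, a space of real-analytic functions on a compact interval is attaining only if it consists of the constants.*

*Proof.* The set where a non-constant member is least is a non-empty proper face. Apply Theorem 1 with $U\ne K$.

THEOREM 2. *Let $E$ be attaining, let $\Omega$ be a face, and let $S$ be a relatively open and closed subset of $\Omega$. If some face contained in $S$ meets every component of $S$, then $S$ is a face.*

*Proof.* Let $\Phi$ be the given face, and consider the faces between $\Phi$ and $S$. By separability, the union of a chain of them has the same closure as the union of some increasing sequence from the chain. Lemma 3(c) and Zorn's lemma therefore give a maximal such face $\Psi$.

By Theorem 1 there is a face $N$ which has $\Psi$ in its interior and misses the closed set $\Omega\setminus S$. The face $N\cap\Omega$ lies between $\Psi$ and $S$, so it equals $\Psi$. Thus $\Psi$ is open as well as closed in $S$. Since it meets every component, $\Psi=S$.

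**4. Programmes in product spaces.** Let $F_1,\dots,F_n$ be continua, each with more than one point, and let $K$ be their product. For $B\subset\{1,\dots,n\}$ put $F_B=\prod_{i\in B}F_i$, and regard $C(F_B)$ as a subspace of $C(K)$.

THEOREM 3. *Let $E$ be a linear subspace of $C(K)$ containing every $C(F_i)$. Then $E$ is attaining if and only if*

$$E=C(F_{B_1})+\dots+C(F_{B_r})$$

*for some partition $B_1,\dots,B_r$ of $\{1,\dots,n\}$.*

*Proof.* Sufficiency is Lemma 1. We prove necessity by induction on $n$, the case $n=1$ being trivial. Note that any product of non-empty closed sets $A_i\subset F_i$ is a face, being the zero set of $\sum\operatorname{dist}(x_i,A_i)$. Note also that every relation has zero marginal on each $F_i$.

Suppose first that for every $e\in E$ and all $i\neq j$, every mixed second difference of $e$ in the coordinates $i$ and $j$ vanishes. Then each $e$ is a sum of functions of one coordinate, and we are done.

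Otherwise, renumber so that some mixed difference in the first two coordinates is non-zero. Write $K=X\times Y\times Z$, where $X=F_1$, $Y=F_2$, and $Z$ is the product of the other factors (a point if $n=2$). Let $z_0\in Z$ be a point at which such a difference occurs. We shall prove that

$$C(X\times Y)\subset E.\tag{3}$$

The continuum $X\times Y$ can then be treated as a single factor, and the inductive hypothesis finishes the proof.

In Steps 1 and 2 we identify $X\times Y$ with the slice $X\times Y\times\{z_0\}$. A *rectangle* is a set $\{x,x'\}\times\{y,y'\}$ with $x\ne x'$ and $y\ne y'$. It is a face, and any relation which it carries is a multiple of

$$\delta_{(x,y)}+\delta_{(x',y')}-\delta_{(x,y')}-\delta_{(x',y)}.$$

By Lemma 4(c), it is free whenever some $e\in E$ has a non-zero mixed difference on it.

*Step 1. Every rectangle is free.* Fix $y,y'$ from a rectangle with a non-zero mixed difference. Write $x\equiv x'$ if

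$$e(x,y)-e(x,y')=e(x',y)-e(x',y')\quad\text{for all }e\in E.$$

This is an equivalence on $X$ with at least two classes. Suppose that $a\equiv a'$ and $a\ne a'$, and choose $b\not\equiv a$.

For large $m$, let $A_m$ be the component of $b$ in the set of points at distance at least $1/m$ from $\{a,a'\}$. These continua increase, and $A_m$ contains a point at distance exactly $1/m$. So the closure $A$ of their union contains $a$ or $a'$. By symmetry we may suppose that $a\in A$.

The rectangle $\{b,a'\}\times\{y,y'\}$ is free, so $\{(b,y),(a',y')\}$ is a face. Apply Theorem 2 with $\Omega=(A_m\cup\{a'\})\times\{y,y'\}$. It shows that $(A_m\times\{y\})\cup\{(a',y')\}$ is a face. By Lemma 3(c), so is

$$(A\times\{y\})\cup\{(a',y')\}.$$

This face contains $(a,y)$ and $(a',y')$, but not $(a,y')$. That is impossible, because $a\equiv a'$ means that

$$\delta_{(a,y)}+\delta_{(a',y')}\sim\delta_{(a,y')}+\delta_{(a',y)}.$$

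Hence, for all $a\ne a'$, some member of $E$ has a non-zero mixed difference on $\{a,a'\}\times\{y,y'\}$. Now fix $a,a'$ and repeat the argument with $X$ and $Y$ interchanged.

*Step 2. The slice $X\times Y$ is free.* We first prove the following assertion.

(\*) *Let $J\subset Y$ be finite and non-empty, and suppose that $\{a,x\}\times J$ is free whenever $a\ne x$ in $X$. Then $I\times J$ is free for every graded $I\subset X$.*

Since $I\times J$ is a face, it suffices to show that a relation $\sigma$ carried by it is zero. If $I$ is a point, this holds because $\sigma$ has zero marginal on $Y$. Otherwise $I=I'\cup\{x\}$, where $I'$ is graded and lies in a continuum $A$ which omits $x$.

Fix $a\in A$ and $y\in J$. The set $(\{a,x\}\times J)\setminus\{(x,y)\}$ is a face by Lemma 4(a). Apply Theorem 2 with $\Omega=(A\cup\{x\})\times J$. It shows that $\Omega\setminus\{(x,y)\}$ is a face. Integrating a defining function of this face against $\sigma$ gives $\sigma(\{(x,y)\})=0$. Thus $\sigma$ is carried by $I'\times J$, and (\*) follows by induction on the size of $I$.

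Apply (\*) first with $X$ and $Y$ interchanged and with a two-point set in place of $J$. Its hypothesis is then Step 1. We find that $\{a,x\}\times J$ is free for all $a\neq x$ and every graded $J\subset Y$. A second application shows that $I\times J$ is free for all graded $I$ and $J$. By Lemmas 6 and 4(b), the slice is free.

*Step 3. Proof of* (3). Since $X$ has no isolated point, there is a dense sequence $(x_k,y_k)$ in $X\times Y$ with the $x_k$ distinct. Let $T_m$ consist of its first $m$ terms. By Step 2, $T_m\times\{z_0\}$ is a face. As $Z$ is connected, Theorem 2 with

$$\Omega=\{x_1,\dots,x_m\}\times\{y_1,\dots,y_m\}\times Z$$

shows that $T_m\times Z$ is a face.

Let $\mu$ have support $T_m\times Z$, and let $\nu\sim\mu$. Then $\nu$ is carried by $T_m\times Z$ and has the same marginal on $X$ as $\mu$. Because the $x_k$ are distinct, it has the same marginal on $X\times Y$. Hence $\mu$ is $c$-optimal for every $c\in C(X\times Y)$. By Lemma 2, each $T_m\times Z$ is $c$-tight, and therefore so is $K$. Thus $c\in E$.

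COROLLARY 3.1. *If $n=2$, the only attaining spaces which contain $C(F_1)+C(F_2)$ are this space and $C(F_1\times F_2)$.*

COROLLARY 3.2. *Let $\mathcal A$ be a family of subsets covering $\{1,\dots,n\}$. The space $\sum_{\alpha\in\mathcal A}C(F_\alpha)$ is attaining if and only if the maximal members of $\mathcal A$ are pairwise disjoint.*

*Proof.* Sufficiency is Lemma 1. For necessity, take the partition given by Theorem 3, and choose non-constant positive functions $u_i\in C(F_i)$.

For $\alpha\in\mathcal A$, the product $\prod_{i\in\alpha}u_i$ has a non-zero mixed difference in any two coordinates from $\alpha$. So $\alpha$ lies in one block. For a block $B$, the product $\prod_{i\in B}u_i$ has a non-zero mixed difference in all the coordinates from $B$ taken together. So $B$ lies in some $\alpha$. The maximal members of $\mathcal A$ are therefore the blocks.

**5. Programmes on spheres and groups.** The next proof slides a function until it first touches the support of a relation. The idea is suggested by Titchmarsh's convolution theorem, but positivity makes that theorem unnecessary here.

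THEOREM 4. *Let $K$ be the sphere $S^d$ $(d\geqslant1)$ or the real projective space of dimension $d\geqslant2$. If $E$ is invariant under $O(d+1)$, separates points, and is attaining, then $E=C(K)$.*

*Proof.* Use the geodesic distance, and let $D$ be the diameter of $K$. A geodesic of length less than $D$ is the unique shortest path between its ends. Fix $p\in K$, and let $B_r$ be the closed ball with centre $p$ and radius $r$.

For $e\in E$, integration over $O(d+1)$ gives a non-negative function

$$x\mapsto\int\big(e(gx)-e(gp)\big)^2dg=2\int e(gp)^2dg-2\int e(gp)\,e(gx)\,dg.$$

It belongs to $E$, since $E$ is closed and invariant. The zero sets of these functions have intersection $\{p\}$. Hence $\{p\}$ is a face, and it is free by Lemma 4(c). By Lemma 4(b) there is a largest $r_0\leqslant D$ for which $B_{r_0}$ is free. We suppose that $r_0<D$ and derive a contradiction.

By Theorem 1, some non-zero $e\geqslant0$ in $E$ vanishes on a neighbourhood of $B_{r_0}$. Averaging over the stabilizer of $p$, we may take $e(x)=\psi(\operatorname{dist}(p,x))$. Let $[0,R]$ be the largest initial interval on which $\psi$ vanishes, so that $r_0<R<D$. For every $q\in K$, the function $e_q(x)=\psi(\operatorname{dist}(q,x))$ lies in $E$.

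Theorem 1 also gives a face $N$ which has $B_{r_0}$ in its interior and lies in the open ball with centre $p$ and radius $R$. Let $\mu$ have finite support in $N$, and let $\nu\sim\mu$. We claim that $\sigma=\nu-\mu$ is zero.

Suppose not. The relation $\sigma$ is carried by $N$, and its negative part has finite support. Let $x_0$ be a point of its support at the greatest distance $r$ from $p$. Then $r<R$, and $r>0$ because $\sigma$ has total mass zero. For $R\leqslant t<D$, let $q_t$ be the end of the geodesic of length $t$ which starts at $x_0$ and passes through $p$. For $x$ in the support of $\sigma$,

$$\operatorname{dist}(q_t,x)\leqslant(t-r)+r=t,$$

with equality only for $x=x_0$.

Choose an open ball $W$ about $x_0$ such that $\sigma\geqslant0$ on $W\setminus\{x_0\}$. If $\sigma(\{x_0\})\ne0$, require also that

$$|\sigma|(W\setminus\{x_0\})<|\sigma(\{x_0\})|.$$

The part of the support outside $W$ is compact, and all its points are at distance less than $R$ from $q_R$. So there is an $\epsilon$, with $0<\epsilon<D-R$, such that $e_{q_t}$ vanishes on that part whenever $R\leqslant t\leqslant R+\epsilon$.

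Choose $t$ in this range to maximize $\psi(t)$. Then $\psi(t)>0$, and on the support of $\sigma$ we have $0\leqslant e_{q_t}\leqslant\psi(t)=e_{q_t}(x_0)$. If $\sigma(\{x_0\})\neq0$, the atom at $x_0$ outweighs the rest of $\int e_{q_t}\,d\sigma$. If $\sigma(\{x_0\})=0$, then $\sigma\geqslant0$ on $W$, and the integral is positive because $x_0$ is in the support. In either case the integral is not zero, although $\sigma$ is a relation. This proves the claim.

By Lemma 4(c), every finite subset of $N$ is free. By Lemma 4(b), so is $N$. But $N$ contains a ball $B_s$ with $s>r_0$, contrary to the choice of $r_0$.

COROLLARY 4.1. *For $d\geqslant2$, the $O(d+1)$-invariant attaining spaces on $S^d$ are the constants, the even continuous functions, and $C(S^d)$.*

*Proof.* These three spaces are attaining, because every $c$ has a greatest minorant in each of them.

Conversely, suppose that $E$ fails to separate two points at a distance $t\in(0,\pi)$. By invariance it separates no pair at distance $t$. Any two sufficiently close points are at distance $t$ from a common point, so $E$ consists of the constants. If $E$ fails to separate antipodal points only, it is an attaining space on the projective space, and it separates points there. In this case, and in the case where $E$ separates all points of $S^d$, Theorem 4 applies.

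Now let $G$ be a compact connected metrizable abelian group. Its character group $\Gamma$, written additively, is countable and torsion-free. A closed translation invariant subspace of $C(G)$ containing the constants has the form $C_\Lambda$, where $0\in\Lambda=-\Lambda\subset\Gamma$. Here $C_\Lambda$ is the space of real continuous functions whose Fourier coefficients vanish outside $\Lambda$. It is the closed span of the real and imaginary parts of the characters in $\Lambda$. For these facts, and for duality of groups, see **(11)**.

THEOREM 5. *Let $E$ be a translation invariant subspace of $C(G)$ containing the constants. The following are equivalent.*

(a) *$E$ is attaining.*

(b) *$E=C_\Lambda$, where $\Lambda$ is the union of finitely many subgroups of $\Gamma$ whose sum is direct.*

(c) *There are compact groups $G_1,\dots,G_r$ and a continuous surjective homomorphism $\pi:G\to G_1\times\dots\times G_r$ such that $E$ consists of the functions $\sum f_j\circ\pi_j$ with $f_j\in C(G_j)$.*

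*Proof.* (b) implies (c). Let $H_1,\dots,H_r$ be the subgroups, and let $G_j$ be the dual of $H_j$. The natural map $\pi$ is onto because the sum is direct. If $f\in C_\Lambda$, let $f_j$ be its average over the cosets of the annihilator of $H_j$. Comparison of Fourier coefficients gives $f=\sum f_j-(r-1)\hat f(0)$.

(c) implies (a). For $c\in C(G)$, the minimum of $c$ over the fibres of $\pi$ is a continuous function on $\prod G_j$. It has the same minorants in $E$ as $c$, so Lemma 1 applies.

(a) implies (b). By Lemma 2(b), $E=C_\Lambda$ for some $\Lambda$. We may suppose that $\Lambda\ne\{0\}$.

*Step 1. If $0\ne\lambda\in\Lambda$, then $E$ contains every continuous function of $\lambda$.* Since $G$ is connected, $\lambda$ maps it onto the circle. Put

$$E_\lambda=\{f\in C(S^1):f\circ\lambda\in E\}.$$

Given a cost and a measure on the circle, lift both to $G$ so that they are invariant under $\ker\lambda$. The average over $\ker\lambda$ of a dual solution for the lifted data is again a dual solution, and it is a function of $\lambda$. Hence $E_\lambda$ is attaining.

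This space is closed and rotation invariant. It is therefore spanned by pairs $\cos k\theta$, $\sin k\theta$, and so is invariant under $O(2)$. It contains $\cos\theta$ and $\sin\theta$. By Theorem 4, $E_\lambda=C(S^1)$.

*Step 2. $\Lambda$ is a union of subgroups whose sum is direct.* A *circuit* is a minimal finite subset of $\Lambda\setminus\{0\}$ which is linearly dependent over the integers. Divide $\Lambda\setminus\{0\}$ into classes $\Lambda_j$, two elements being in the same class if they are joined by a chain of overlapping circuits. Let $H_j$ be the subgroup generated by $\Lambda_j$. Every linear dependence is a rational combination of dependences on circuits, so the sum of the $H_j$ is direct. We show that $H_j\subset\Lambda$.

Choose a dense sequence $g_1,g_2,\dots$ in $G$ such that, for all $m$ and all $\gamma_1,\dots,\gamma_m\in\Gamma$,

$$\gamma_1(g_1)\cdots\gamma_m(g_m)=1\quad\text{implies}\quad\gamma_1=\dots=\gamma_m=0.\tag{4}$$

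Almost every sequence of independent Haar-distributed points will do. Indeed, a non-trivial character of the connected group $G^m$ is uniformly distributed on the circle, and there are only countably many such characters.

Let $\mu$ have support $\{g_1,\dots,g_m\}$, and let $\nu\sim\mu$. By Step 1, $\nu$ and $\mu$ have the same image under each $\lambda\in\Lambda_j$. So for $\nu$-almost every $h$, and for every $\lambda\in\Lambda_j$, there is an index $k(\lambda,h)\leqslant m$ with $\lambda(h)=\lambda(g_{k(\lambda,h)})$. The index is unique by (4).

Let $\sum n_\lambda\lambda=0$ be the dependence on a circuit in $\Lambda_j$. Evaluate it at $h$ and use (4). For each $k$, we obtain

$$\sum_{k(\lambda,h)=k}n_\lambda\lambda=0.$$

By minimality, $k(\cdot,h)$ is constant on the circuit. It is therefore constant on $\Lambda_j$, with value $k(h)$ say.

It follows that $\gamma(h)=\gamma(g_{k(h)})$ for all $\gamma\in H_j$. Taking images under any one $\lambda\in\Lambda_j$ shows that $\nu\{h:k(h)=k\}=\mu(\{g_k\})$. Hence $\int\gamma\,d\nu=\int\gamma\,d\mu$ for $\gamma\in H_j$.

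Thus $\mu$ is $c$-optimal for $c=\operatorname{Re}\gamma$. By Lemma 2, $\{g_1,\dots,g_m\}$ is $c$-tight for every $m$, and so is $G$. Therefore $\operatorname{Re}\gamma\in E$, and $\gamma\in\Lambda$.

*Step 3. There are only finitely many classes.* The annihilator $\Phi$ of $\Lambda$ is a face, being the intersection of the zero sets of the functions $1-\operatorname{Re}\lambda$ $(\lambda\in\Lambda)$. Let $C$ be a bound for it.

Suppose that $\Lambda_1,\dots,\Lambda_m$ are distinct classes. Since the sum of the $H_j$ is direct, there are points $a_j\in G\setminus\Phi$ $(j\leqslant m)$ such that $a_j$ annihilates every $H_l$ with $l\ne j$. Testing on the characters in $\Lambda$ gives

$$\delta_{a_1}+\dots+\delta_{a_m}\sim\delta_{a_1+\dots+a_m}+(m-1)\delta_0 .$$

By the definition of a bound, some $e\in E$ vanishes on $\Phi$, is at least one at each $a_j$, and has $\|e\|\leqslant C$. Hence

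$$m\leqslant\sum e(a_j)=e(a_1+\dots+a_m)\leqslant C.$$

This completes the proof.

**6. Examples.** 6.1. *One additional moment.* Let $F_1$ and $F_2$ be continua with more than one point. Let $\phi\in C(F_1\times F_2)$ be any function not of the form $f(x)+g(y)$, and prescribe $\int\phi\,d\nu$ as well as the marginals. The resulting space is not all of $C(F_1\times F_2)$, since its restriction to a three by three grid has dimension at most six. By Corollary 3.1, there are consistent data and a continuous cost for which no continuous potentials and Lagrange multiplier solve the dual. Some restriction on the data, such as that in **(13)**, is thus needed for every such $\phi$.

A similar count applies to the functions $f(x)+g(y)+h(x)(y-x)$ on the unit square. Here the theorem does not say that the offending measure is a martingale. Examples with that additional property are given in **(1; 2)**.

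6.2. *Overlapping marginals.* Prescribe the laws of $(x,y)$ and $(y,z)$ for a measure on the unit cube. Any two such laws with the same $y$-marginal are consistent. Nevertheless, Corollary 3.2 shows that continuous dual solutions do not always exist. The same corollary applies to every overlapping pattern of marginals on a product of non-degenerate continua, including the pattern for which an explicit example is given in **(5)**.

6.3. *Trigonometric moments.* Two non-zero subgroups of the integers never have direct sum. So on the circle, $C_\Lambda$ is attaining exactly when $\Lambda$ is a subgroup.

On the two-dimensional torus, prescribing the laws of $x$ and $y$ gives an attaining space. Prescribing those of $x$, $y$ and $x+y$ does not. The three lines of frequencies form a single class in the sense of the proof of Theorem 5, and they do not form a group.

6.4. *The role of the hypotheses.* Connectedness cannot be omitted from Theorems 3 and 5. On a finite set every space is attaining, by the duality theorem of finite linear programming.

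Nor can continuous costs be replaced by smooth ones in Theorem 5. On the circle, let $E$ be spanned by $1$, $\cos\theta$ and $\sin\theta$. This space is not attaining, but its dual converges for every $c$ of class $C^2$. To see this, let $\mu$ be a probability measure. If it is not a point mass, its barycentre is interior to the disc. The value (1) is a finite convex function of the barycentre, so it has a supporting plane there, and this plane gives a dual solution. If $\mu$ is the point mass at $\theta_0$, then for large $L$ a solution is

$$c(\theta_0)+c'(\theta_0)\sin(\theta-\theta_0)-L\big(1-\cos(\theta-\theta_0)\big).$$

Finally, there are attaining spaces outside the scope of §§ 4 and 5. The functions $(f(x)+g(y))/(1+x+y)$ on the unit square form one, as is seen by multiplying the cost by $1+x+y$ and dividing the measure by it. Theorems 1 and 2 hold for all attaining spaces. A classification on an arbitrary continuum, with no assumption of marginals or symmetry, is not obtained here.
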